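\documentclass[12pt]{amsart}
\usepackage{amsmath,amssymb,latexsym}

\newtheorem{theo}{{\bfseries Theorem}}[section]
\newtheorem{prop}[theo]{{\bfseries Proposition}}
\newtheorem{lem}[theo]{{\bfseries Lemma}}
\newtheorem{df}[theo]{{\bfseries Definition}}
\newtheorem{ex}[theo]{{\bfseries Example}}

\def\R{\mathbb R}
\def\Z{\mathbb Z}
\def\OO{\mathcal O}
\def\GG{\mathcal G}
\def\HH{\mathcal H}
\def\one{\mathbf 1}
\newenvironment{pf}{\par{\bf Proof:}}{\par$\Box$\vspace{.4cm}\par}
\numberwithin{equation}{section}

\begin{document}

\title[Taking Turns with Smale Strategies]{Taking Turns with Smale Strategies in the \\ N-Person Iterated Prisoner's Dilemma}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Suppose that in a symmetric $n$ player Prisoner's Dilemma the total payoff is largest exactly when $h$ players cooperate. We consider Smale plans, possibly randomized and different for different players, which use a player's own average payoff and the population mean. Polygonal plans which have protection lines and which lead from every start to equal division of the best total exist if and only if $h = n$ or $h = n/2$. For other $h$ even semialgebraic plans fail.
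\end{abstract}

\maketitle

\section{Introduction}

Smale \cite{Sm} showed that two players who remember only their average payoffs can reach cooperation in the Iterated Prisoner's Dilemma while guarding against exploitation. Akin, Plaskacz and Zwierzchowska \cite{APZ} carried this over to a symmetric game with $n$ players, each of whom watches just two numbers: his own average payoff and that of the population. Their good plans have a \emph{protection line}. The player defects above it, and this keeps any group of dissenters from gaining on average. The plans are also \emph{stable}: when everyone adopts them, the payoffs converge to the social optimum.

It is assumed in \cite{APZ} that every additional cooperator raises the total payoff. We ask how far this assumption can be weakened. When cooperation has diminishing returns, the best number $h$ of cooperators may be less than $n$. To share the best total equally, the players must then take turns. We assume that $h$ is unique, and we allow the players to use different plans and to randomize. The answer is as follows.

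\begin{itemize}
\item If $h = n/2$, then there are stable polygonal plans with protection lines, just as for $h = n$. From every start, with probability one, only finitely many rounds are inefficient. The plans randomize in general. In public goods games with a fixed cost of cooperating, pure plans given by one line per player suffice.

\item If $h$ is neither $n$ nor $n/2$, then no semialgebraic plans with protection lines are stable. If such plans are adopted late, at a given distance below the optimum, then with probability close to one the mean payoff stays bounded away from the optimum forever. For polygonal plans drawn with $N$ lines, the loss is at least a constant times $N^{-(2n+1)}$. This holds at every such initial position, except that when $|2h-n| = \gcd(h,n)$ we prove it only at almost every one.

\item The obstruction comes from the reduction of the data to two numbers. If the players see the whole vector of average payoffs, then protection and stability can be had for every $h$.
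\end{itemize}

The special role of $n/2$ has a simple source. A player who cooperates a fraction $h/n$ of the time, by hovering about a threshold, has a total payoff which is displaced from the threshold by an amount roughly proportional to $h/n - 1/2$. Deviations from the population mean sum to zero, and thresholds expressed in averages cannot make up for a fixed displacement of the totals.

Protection lines were defined by Akin \cite{A17} for two players, with mutual cooperation assumed efficient. Behrstock, Bena\"im and Hirsch \cite{BBH} studied Smale strategies for $n$ players and for networks. Plaskacz and Zwierzchowska \cite{PZ} used Smale's method to reach Pareto optimal payoffs other than the cooperative one in a two player game. For Markov strategies with many players see \cite{HWTN}, and \cite{FGC} for games with thresholds. The learning of turn taking is studied in \cite{HSSH}. We know of no earlier result on when the two number plans of \cite{APZ} can take turns.

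\section{The Game}

There are $n \geq 2$ players, and each chooses $c$ or $d$. In a round with $k$ cooperators, a cooperator is paid $p_k$ and a defector is paid $r_k$. We keep the first two assumptions of \cite{APZ}:
\begin{equation}\label{ass1}
r_0 < \dots < r_{n-1}, \quad p_1 < \dots < p_n, \quad p_k < r_{k-1} \ \ (1 \leq k \leq n).
\end{equation}
The mean payoffs are $m_0 = r_0$, $m_n = p_n$ and $m_k = \frac1n[kp_k + (n-k)r_k]$ for $0<k<n$. The third assumption of \cite{APZ} is that $m_k$ increases with $k$. We replace it by
\begin{equation}\label{ass2}
r_0 < p_n, \quad \text{and $m_k$ has a unique maximum, at $k = h$.}
\end{equation}
Thus $1 \leq h \leq n$. We write $m = m_h$ and $X^* = (m,\dots,m)$. A round is \emph{efficient} when exactly $h$ players cooperate.

Let $w_k = m - m_k$. For $0<k<n$ let $G_k = r_k - p_k$, which is positive by (\ref{ass1}), and put $G_0 = G_n = 0$. When $h<n$ we choose the unit of payoff so that $G_h = 1$. Fix $0 < \mu \leq 1 \leq M$ so that all the nonzero numbers $G_k$ and $w_k$ lie in $[\mu,M]$.

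\begin{ex}\label{expg} A public goods game has $r_k = b_k$ and $p_k = b_k - 1$, where $0 < b_k - b_{k-1} < 1$. Every $h$ from $1$ to $n$ occurs for such a game. \end{ex}

\begin{pf} Here (\ref{ass1}) holds and $m_k = b_k - k/n$. Let $b_k - b_{k-1}$ be $\frac34$ for $k \leq h$ and $\frac{3}{4n}$ for $k > h$. Each step up to $h$ raises $m_k$ by at least $\frac14$, and each later step lowers it by $\frac{1}{4n}$. This gives (\ref{ass2}). \end{pf}

\section{Positions and Plans}

Let $\OO \subset \R^n$ be the convex hull of the $2^n$ payoff vectors. As in \cite{PZ}, a \emph{start} consists of any time $T_0 \geq 1$ and any position $s^{T_0} \in \OO$. The \emph{round at time $T$} produces a payoff vector $S^{T+1}$, and then
$$s^{T+1} = (Ts^T + S^{T+1})/(T+1).$$
For a position $(x_1,\dots,x_n)$ with mean $y$, we define the \emph{advantage} of player $j$ and the \emph{shortfall} by
$$e_j = x_j - y, \qquad u = m - y.$$
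On $\OO$ we have $\sum_j e_j = 0$, $|e_j| \leq M$ and $0 \leq u \leq M$. The pair $(e_j,u)$ is equivalent to the pair $(x_j,y)$ used in \cite{APZ}.

The corresponding totals are $E_j^T = Te_j^T$ and $W^T = Tu^T$. We often omit the superscript. Let $\chi_j$ be $1$ if player $j$ cooperates and $0$ if he defects. A round with $k$ cooperators changes the totals by
\begin{equation}\label{step}
\Delta E_j = G_k\Bigl(\frac kn - \chi_j\Bigr), \qquad \Delta W = w_k.
\end{equation}
So $W$ never decreases, and it is bounded exactly when only finitely many rounds are inefficient.

\begin{df} A \emph{Smale plan} is a function $q : \R \times [0,\infty) \to [0,1]$. Player $j$ uses it by cooperating with probability $q(e_j,u)$, independently of the others. His \emph{preferred action} is $c$ if $q > \frac12$ and is $d$ otherwise.

The plan is \emph{pure} if it takes only the values $0$ and $1$. It is \emph{polygonal}, with $N$ lines, if it is constant on each region, edge and vertex of an arrangement of $N \geq 1$ lines. It is \emph{semialgebraic} if $\{q > \frac12\}$ is a finite Boolean combination of sets given by polynomial inequalities. \end{df}

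Polygonal plans are semialgebraic. For a semialgebraic plan only the preferred action is restricted, and the probabilities are otherwise arbitrary.

\begin{df}\label{dfgood} A plan has a \emph{protection line} with \emph{margin} $\gamma \geq 0$ if $q(e,u) = 0$ whenever $e < -\gamma u$. A profile $(q_1,\dots,q_n)$ is \emph{stable} if from every start $s^T \to X^*$ with probability one. It is \emph{good} if, in addition, the plans have a margin $\gamma < \frac{1}{n-1}$. \end{df}

In the $(x,y)$ plane, the protection line passes through $(m,m)$ and has slope $\lambda = 1/(1+\gamma)$. So $\gamma < \frac1{n-1}$ is the condition $\lambda > \frac{n-1}{n}$ of \cite{APZ}. The bounds on dissenters in Proposition 3.3 and Theorem 4.5 of \cite{APZ} carry over in the following form.

\begin{prop}\label{prot} (a) If player $j$ uses a plan with margin $\gamma$ from time $T_0$ on, then $E_j + \gamma W \geq -MT_0$ at all times $T \geq T_0$. If all the players use such plans and $W$ is bounded, then $s^T - X^* = O(1/T)$.

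(b) Let players $1,\dots,k$, with $1 \leq k<n$, use plans with margin $\gamma < \frac1{n-1}$. At a limit point of $\{s^T\}$, let $\bar x$ be their mean payoff and $\bar z$ that of the other players, the dissenters. Then $\bar z \leq m$, and equality requires $x_1 = \dots = x_k = m$. If $k \leq n-2$, $u>0$ and one dissenter receives at least $m$, then the mean $\tilde z$ of the remaining dissenters is less than $\bar x$. \end{prop}

\begin{pf} (a) The inequality holds at $T_0$. When $E_j + \gamma W$ is negative the player defects, and by (\ref{step}) it does not decrease. Otherwise it drops by at most $M$. If this holds for all $j$ and $W$ is bounded, then the $E_j$ are bounded, because they sum to zero.

(b) By (a), $m - x_j \leq (1+\gamma)u$ for $j \leq k$. Hence
$$(n-k)(m - \bar z) = nu - k(m-\bar x) \geq [n - k(1+\gamma)]u,$$
and the bracket is positive. If $\bar z = m$, then $u = 0$, so that $\bar x = m$ and $x_j \geq m$ for $j \leq k$. For the last claim,
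$$(n-k-1)(m - \tilde z) \geq nu - k(m - \bar x) > (n-k-1)(m-\bar x).$$ \end{pf}

Thus protection is available for every $h$. The question is whether it is compatible with stability.

\section{Unequal Shifts}

In this section $h \neq n$ and $h \neq n/2$. We put $\alpha = h/n$ and $R = (n+1)^2$. We call the game \emph{exceptional} if $|2h - n| = \gcd(h,n)$, that is, if $\alpha$ has the form $\frac{i}{2i+1}$ or $\frac{i+1}{2i+1}$.

It is classical that a quantity which rises by $\alpha$ below a threshold, and falls by $1-\alpha$ above it, follows a rotation of the circle. We first show that $n$ such rotations can hardly ever sum to zero, even if the thresholds drift slowly.

\begin{lem}\label{rot} For $1 \leq j \leq n$ and $1 \leq t \leq R$, let $C_j(t) \in [-1,1]$ and $\chi_j(t) \in \{0,1\}$. Assume that
\begin{itemize}
\item[(i)] $\sum_j C_j(t) = 0$ for every $t$;
\item[(ii)] $\chi_j(t) = 1$ if $C_j(t) > 0$, and $\chi_j(t) = 0$ if $C_j(t) < 0$;
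\item[(iii)] for each $j$, the sequence $C_j(t) - \sum_{\tau<t}(\alpha - \chi_j(\tau))$ is monotone, with total variation less than $1/n$.
\end{itemize}
Then the game is exceptional, and $C_j(t) = 0$ for some $j$ and $t$. \end{lem}

\begin{pf} Replacing $(C,\chi,h)$ by $(-C,1-\chi,n-h)$ if necessary, we may assume that $\alpha > \frac12$. Write $\alpha = \ell/b$ in lowest terms and let $I_j(t) = \lfloor bC_j(t) \rfloor$. By (iii), the integer $I_j(t) - \sum_{\tau<t}(\ell - b\chi_j(\tau))$ changes its value at most once for each $j$. These changes cut $\{1,\dots,R\}$ into at most $n+1$ intervals, one of which has at least $n+1 \geq b+1$ elements. So there is a $t_0$ such that
$$I_j(t+1) = I_j(t) + \ell - b\chi_j(t) \qquad \text{for all $j$ and } t_0 \leq t < t_0 + b.$$
We always have $I_j(t) \geq -b$, and $I_j(t) \geq 0$ when $\chi_j(t) = 1$. Hence the integers $I_j(t_0+1),\dots,I_j(t_0+b)$ are all at least $\ell - b$. They are distinct modulo $b$, and so
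$$\sum_{t = t_0+1}^{t_0+b} I_j(t) \ \geq \ (\ell - b) + \dots + (\ell - 1) \ = \ \frac b2\,(2\ell - b - 1) \ \geq \ 0.$$
On the other hand, (i) gives $\sum_j I_j(t) \leq 0$, with equality only if $I_j(t) = bC_j(t)$ for all $j$. Therefore equality holds throughout. It follows that $2\ell - b = 1$ and that $bC_j(t)$ runs through $\ell - b,\dots,\ell-1$, one of which is $0$. \end{pf}

The lemma does not exclude long stretches of efficient play in which some players keep to one action. We will show that these use up a resource which is in short supply. Fix a profile and a number $K \geq 1$.

\begin{df}\label{dfreg} An interval $J = [a,a']$, with $0<a<a' \leq 2a$, is \emph{regular} if there are finite sets $\GG_1,\dots,\GG_n$ of Lipschitz functions on $J$ such that
\begin{itemize}
\item[(a)] for $g \in \GG_j$, the ratio $g(u)/u$ is monotone and lies in $(-K,K)$;
\item[(b)] the graphs $e = g(u)$, $g \in \GG_j$, are disjoint, and the preferred action of player $j$ is constant on each region of their complement in the trapezoid $\{u \in J,\ |e| < Ku\}$;
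\item[(c)] each sum $g_1 + \dots + g_n$, with $g_j \in \GG_j$, vanishes either everywhere or nowhere on $J$.
\end{itemize}
Its \emph{weight} is $\Lambda = 1 + \sum_j \sum_{g \in \GG_j} (1 + \operatorname{Lip} g)$. \end{df}

Call a round \emph{deviant} if some player does not take his preferred action.

\begin{prop}\label{barrier} There is a $\delta_0>0$, depending only on the game and $K$, with the following property. Let $J$ be regular with $a^2\Lambda \leq \delta_0(a'-a)$, and let $T_0$ be sufficiently large in terms of the game, $K$, $J$ and the sets $\GG_j$. Consider a play with $u^{T_0} > a'$ such that, for all $T \geq T_0$ and all $j$,
\begin{itemize}
\item[(A)] $|e_j^T| < Ku^T$;
\item[(B)] between $T_0$ and $T$, the number of deviant rounds is at most $aT$ plus $n$ times the number of inefficient rounds;
\item[(C)] if the game is exceptional, $(e_j^T,u^T)$ is on no graph from $\GG_j$.
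\end{itemize}
Then $u^T \geq a$ for all $T \geq T_0$. \end{prop}

\begin{pf} Constants implied by $O(\cdot)$ depend only on the game and $K$.

\emph{Step 1: A potential.} For $g \in \GG_j$ and $u^T \in J$, let $\hat g = Tg(u^T)$. Since $(T+1)(u^{T+1} - u^T) = w_k - u^T$, a round which begins and ends with $u \in J$ has
\begin{equation}\label{drift}
|\Delta \hat g| \leq Ku + |w_k - u| \operatorname{Lip} g.
\end{equation}
Let $\nu_j$ be $+1$ on the regions where player $j$ prefers $d$, and $-1$ on those where he prefers $c$. Let $\beta_g$ be half the jump of $\nu_j$ as $e$ increases across the graph of $g$. Let $\beta_j$ be the average of the values of $\nu_j$ on the first and last regions. Off the graphs we have $\nu_j = \beta_j + \sum_{g} \beta_g \operatorname{sgn}(e - g(u))$. Define
$$F_j = \beta_jE_j + \sum_{g \in \GG_j} \beta_g\,|E_j - \hat g|, \qquad F = \sum_j F_j.$$
While $u$ is in $J$, (A) and (\ref{drift}) give
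\begin{equation}\label{Fbound}
F = O(\Lambda aT), \qquad \Delta F = O(\Lambda) \ \text{ in each round}.
\end{equation}

\emph{Step 2: Clean blocks.} Let $L = R + 2n(3n+1)$. A \emph{clean block} consists of $L$ consecutive rounds, all efficient and none deviant, with $u \in J$ throughout. We claim that $F$ increases by at least $1$ over a clean block.

Since $a' - a \leq a$, we have $a\Lambda \leq \delta_0$. By (\ref{drift}), the total variations of all the $\hat g$ over the block add up to at most $2Ka\Lambda L$. We take $\delta_0$ so small that this is at most $\frac1{2n}$. In each round $E_j$ rises by $\alpha$ if player $j$ defects and falls by $1-\alpha$ if he cooperates. So each $E_j - \hat g$ moves in the same direction as $E_j$, by an amount between $\frac1{2n}$ and $1$.

For large $T_0$, the numbers $\hat g$ with $g \in \GG_j$ are more than $L+2$ apart. Hence at most one $g_j \in \GG_j$ has $|E_j - \hat g_j| \leq 1$ at some time in the block. For every other $g$, the sign of $E_j - \hat g$ is constant.

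Suppose that $g_j$ exists, and put $C_j = E_j - \hat g_j$. Let $\nu^-$ and $\nu^+$ be the values of $\nu_j$ on the sides $e < g_j(u)$ and $e > g_j(u)$ of its graph. Let $\psi(C)$ be $\nu^-C$ for $C \leq 0$ and $\nu^+C$ for $C \geq 0$. During the block, $F_j - \psi(C_j)$ is a fixed combination of the $\hat g$ with coefficients in $\{-1,0,1\}$. So it changes by at most $\frac1{2n}$.

Call a round \emph{idle} for $j$ if he defects with $-1 \leq C_j \leq 0$ or cooperates with $0 \leq C_j \leq 1$. In any other round, either $|C_j|>1$, or $C_j$ is nonzero and moves away from zero. In both cases $C_j$ keeps its sign and moves in the direction $\nu_j$, so that $\psi(C_j)$ increases by at least $\frac1{2n}$. After an idle round $|C_j| \leq 1$. If the next round is not idle, then $C_j$ moves away from zero, and it continues to do so for the rest of the block. Thus the idle rounds are consecutive, and across all of them $\psi(C_j)$ loses at most $2$. If there are $i_j$ of them, then over the block
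\begin{equation}\label{gain}
F_j \ \text{ increases by at least } \ \frac{L - i_j}{2n} - 3.
\end{equation}
If $g_j$ does not exist, we say that no round is idle for $j$. The player stays in one region, $\nu_jE_j$ gains at least $\frac1n$ in each round, and $F_j - \nu_jE_j$ changes by at most $\frac1{2n}$. So (\ref{gain}) holds again.

The rounds which are idle for everyone are consecutive. Suppose there are $R$ of them. At these times $T|\sum_j g_j(u)| = |\sum_j C_j| \leq n$. For large $T_0$, condition (c) and the compactness of $J$ force $\sum_j g_j = 0$, and so $\sum_j C_j = 0$. This is (i) of Lemma \ref{rot}, and (ii) holds because the rounds are idle. During the block $W$ is constant and $u$ decreases, so $\hat g_j = Wg_j(u)/u$ is monotone. This gives (iii). The conclusion of the lemma contradicts (C).

Hence at least $L - R$ rounds fail to be idle for somebody. Summing (\ref{gain}), we see that $F$ increases by at least $\frac{L-R}{2n} - 3n = 1$.

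\emph{Step 3: Counting.} Suppose that $u$ falls below $a$. Its steps are at most $M/T_0$. So there are times $T_1<T_2$ with $u \in J$ on $[T_1,T_2]$, $u^{T_1} \geq a' - M/T_0$ and $u^{T_2} \leq a + M/T_0$. Because $W$ does not decrease, $T_1/T_2 \leq u^{T_2}/u^{T_1}$. For large $T_0$ this gives
\begin{equation}\label{long}
T_2 - T_1 \ \geq \ \frac{a'-a}{3a}\,T_2.
\end{equation}
At most $W^{T_2}/\mu \leq 2aT_2/\mu$ rounds between $T_0$ and $T_2$ are inefficient. By (B), $O(aT_2)$ of them are deviant. Cut $[T_1,T_2]$ into blocks of length $L$ and a remainder. We may assume $aT_2 \geq 1$, so that all but $O(aT_2)$ of the pieces are clean blocks. By (\ref{Fbound}) and Step 2, the number of clean blocks is $O(\Lambda aT_2)$. Thus $T_2 - T_1 = O(\Lambda aT_2)$, and (\ref{long}) gives $a' - a = O(a^2\Lambda)$. This is impossible if $\delta_0$ is small enough. \end{pf}

To find regular intervals we use two standard facts about semialgebraic sets; see \cite{vdD}, Chapters 2, 3 and 7. First, for a semialgebraic set in the $(e,u)$ plane there are a $u_1>0$ and finitely many continuous semialgebraic functions on $(0,u_1)$, with disjoint graphs, such that each region of their complement in the strip $0<u<u_1$ is contained in the set or disjoint from it. Second, on some interval $(0,u_2)$ a semialgebraic function is monotone, has constant sign (possibly zero), and is $C^1$ with a semialgebraic derivative.

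\begin{theo}\label{lower} Assume that $h \neq n$ and $h \neq n/2$. Let the players use semialgebraic plans with some margin $\gamma \geq 0$, and let $u_0>0$. There is an $a>0$ such that
$$\operatorname{Prob}\bigl(u^T \geq a \ \text{ for all } T \geq T_0\bigr) \ \to \ 1 \qquad \text{as } T_0 \to \infty,$$
uniformly over the initial positions with $u^{T_0} \geq u_0$. If the game is exceptional, a set of initial positions of Lebesgue measure zero is excluded. For pure plans the probability equals $1$ when $T_0$ is large.

If the plans are polygonal with at most $N$ lines each, then we may take $a = \delta_1N^{-(2n+1)}$, where $\delta_1>0$ depends only on the game, $\gamma$ and $u_0$. \end{theo}

\begin{pf} We may assume $u_0 \leq M$. Since $W \geq u_0T_0$, Proposition \ref{prot}(a) gives $E_j \geq -(\gamma + M/u_0)W$ for all $j$. The $E_j$ sum to zero, so (A) holds with $K = n(\gamma + M/u_0)$.

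Take the functions $g$ provided by the first fact for the sets $\{q_j > \frac12\}$. Apply the second fact to $g$, $g'$, $g(u)/u$, $Ku - |g(u)|$ and the sums $g_1 + \dots + g_n$. Discard those $g$ with $|g(u)| \geq Ku$ near zero. For each remaining $g$, the monotone function $g'$ has a limit at zero. By L'H\^opital's rule this is the limit of $g(u)/u$, and so it is finite. Hence for small $a$ the intervals $[a,2a]$ are regular, with bounded weight. We choose $a$ with $2a<u_0$ and $a\Lambda \leq \delta_0$.

For polygonal plans we choose $J$ differently. Write each line which is not horizontal as $e = g(u)$. Mark the levels $u$ of the horizontal lines, of the crossings of two lines of one plan, and of the crossings of a line with $e = \pm Ku$. Mark also the isolated zeros of the sums $g_1 + \dots + g_n$. There are at most $nN + nN^2 + 2nN + N^n < 5nN^n$ marks. So for any $t>0$, the interval $[t,2t]$ contains an unmarked closed interval $J = [a,a']$ of length $t/(10nN^n)$. The lines which meet the trapezoid over $J$ make $J$ regular. Their slopes are at most $4Kt/(a'-a) = 40KnN^n$ in absolute value. Hence $\Lambda = O(N^{n+1})$ and $a^2\Lambda/(a'-a) = O(tN^{2n+1})$. We take $t = \delta_1N^{-(2n+1)}$, with $\delta_1$ so small that this ratio is at most $\delta_0$ and $2t<u_0$.

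It remains to check (B) and (C). For each $T_0$ and each finite sequence of outcomes, $s^T$ is an invertible affine function of $s^{T_0}$. The positions with $(e_j,u)$ on a given graph form a null set in $\R^n$. So (C) holds for all plays unless $s^{T_0}$ lies in a fixed countable union of null sets.

At a given position, let $\pi \leq \frac12$ be the largest probability with which a single player departs from his preferred action. The round is deviant with probability at most $n\pi$. The player who attains $\pi$ takes each action with probability at least $\pi$, and whatever the others do, at most one of his actions makes the round efficient. So the round is inefficient with probability at least $\pi$. Therefore the number of deviant rounds minus $n$ times the number of inefficient rounds is a supermartingale, with increments bounded by $n$. By Azuma's inequality, (B) fails with probability at most $\sum_{T \geq T_0} \exp(-a^2T/(2n^2))$. For pure plans it never fails. Now apply Proposition \ref{barrier}. \end{pf}

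{\bfseries Remark:} If the game is not exceptional, for example if $h = 1$ and $n \geq 4$, then the theorem applies after a long opening run of mutual defection. In an exceptional game, the countably many positions which arise from actual histories might all lie in the excluded null set. There we rely on the fact that Definition \ref{dfgood} allows any initial position in $\OO$.

\section{Equal Shifts}

Now let $n = 2h$ and fix $0 < \gamma \leq 1$. Players $1,\dots,h$ form the first \emph{team} and have $\sigma_j = 1$. The others form the second team and have $\sigma_j = -1$. Let $\HH \subset \R^n$ be the hyperplane of vectors with sum zero, and let $\one = (1,\dots,1)$. Choose $\theta \in \HH$ with Euclidean norm
$$|\theta| \leq \min\Bigl\{\frac\gamma4,\ \frac{\mu}{20n^3M}\Bigr\}$$
such that $1, w_n\theta_1,\dots,w_n\theta_{n-1}$ are linearly independent over the rationals. By Kronecker's theorem, the positive integer multiples of $w_n\theta$ are dense in the torus $\HH/(\HH \cap \Z^n)$.

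Let $\varphi$ be a continuous, piecewise linear function with finitely many pieces and $|\varphi(u)| \leq \gamma u/2$. Define vectors in $\HH$ by
$$Z = E - W\theta, \qquad C = Z - T\varphi(u)\,\sigma.$$
By (\ref{step}),
\begin{equation}\label{Zstep}
\Delta Z = G_k\Bigl(\frac kn \one - \chi\Bigr) - w_k\theta, \qquad |\Delta Z_j| \leq M, \quad |\Delta Z| \leq nM.
\end{equation}

\begin{df} The \emph{team rule} tells a member $j$ of the first team to cooperate exactly when $C_j \geq 0$, and a member of the second team exactly when $C_j > 0$. A team is \emph{split} if its members are not all told the same thing. \end{df}

Since $C_j/T = e_j - \theta_ju - \sigma_j\varphi(u)$, the rule gives each player a pure polygonal plan. His threshold for $e_j$ is at least $-\frac34\gamma u$, so the plan has margin $\gamma$. Because $\sum_j C_j = 0$, the rule never tells all $n$ players the same thing. So if neither team is split, it calls for an efficient round.

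Consider the nonempty open subset of $\HH$ given by
$$U = \{Z \in \HH : 0 < \sigma_jZ_j < \tfrac12 \text{ for all } j\}.$$
Suppose that $Z \in U$ and that $\varphi$ vanishes on $[0,u]$. Under the rule, the teams then take turns forever, and the vector alternates between $Z$ and $Z - \sigma/2$. Our task is to reach $U$. In a public goods game straight lines accomplish this.

\begin{prop}\label{lines} Assume that $n = 2h$ and that $G_k = 1$ for $0<k<n$, as in Example \ref{expg}. If all players follow the team rule with $\varphi = 0$, then from every start only finitely many rounds are inefficient. \end{prop}

\begin{pf} In each round $Z_j$ moves toward or across zero, or off zero, by an amount between $\frac1{2n}$ and $1$. So eventually $|Z_j| \leq 1$ for all $j$.

Let $\Gamma = \{z - \bar z\one : z \in \Z^n\}$, where $\bar z$ is the mean of the coordinates of $z$. This lattice contains $\HH \cap \Z^n$. Modulo $\Gamma$, a round moves $Z$ by $-w_k\theta$, a step of length at most $\frac1{20n}$ along a dense ray. Suppose that $W \to \infty$. Then at some late time $Z = \tau + z - \bar z\one$, with $z \in \Z^n$ and $|\tau - \frac{1}{4n}\sigma| \leq \frac1{10n}$. Each round replaces $\tau$ by $\tau - w_k\theta$ and $z$ by $z - \chi$. So $0<\sigma_j\tau_j<\frac1{2n}$ for all $j$, at this time and at the next two.

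At first $\max z - \min z \leq 2$. If $z$ is not constant, then its largest and smallest coordinates differ from $\bar z$ by at least $\frac1n$. The players with the largest coordinate cooperate and those with the smallest defect, so $\max z - \min z$ decreases. At one of the three times, therefore, $z$ is constant and $Z = \tau \in U$. From then on $W$ is constant, a contradiction. \end{pf}

For general $G_k$ there need be no such lattice. We will use a little randomness to find $U$, together with a zigzag $\varphi$ which drives the shortfall down. First we show that the rule holds each team together. Let $P$ be the orthogonal projection onto the vectors with sum zero on each team, and let $D = |PZ| = |PC|$. Put
$$v = \frac{\mu}{2n^3}, \qquad B = \frac{n^2M^2}{2v} + nM.$$

\begin{lem}\label{team} (a) If a team is split, then $|C_j| \leq nD$ for all $j$.

(b) If everyone follows the rule in a round, then the new value $D'$ satisfies $D' \leq \max(D,B)$. If, moreover, the round is inefficient and $D>B$, then $D' \leq D - v$. \end{lem}

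\begin{pf} (a) Let $\rho$ be the largest difference $C_i - C_j$ within a split team. Then $\rho \leq 2D$, and $|C_j| \leq \rho$ on a split team. On a team which is not split, the $C_j$ are all nonnegative or all nonpositive, and their sum is minus the sum over the other team. So $|C_j| \leq h\rho \leq nD$ for all $j$. We also obtain $D \leq |C| \leq n^2\rho$.

(b) If neither team is split, then the round is efficient, $P\chi = 0$ and $D' = D$. Otherwise
$$\langle PC,\chi\rangle = \frac1h\sum (C_i - C_j) \ \geq \ \frac{\rho}{h} \ \geq \ \frac{2D}{n^3},$$
where the sum is over the pairs of teammates with $i$ cooperating and $j$ defecting. Since $G_k \geq \mu$, (\ref{Zstep}) and the bound on $|\theta|$ give $\langle PZ, P\Delta Z\rangle \leq -2vD$. Hence $D'^2 \leq D^2 - 4vD + n^2M^2$. If $D \geq B - nM$, this gives $D' \leq D - v$. If $D<B - nM$, then $D' \leq B$ by (\ref{Zstep}). \end{pf}

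Call a round \emph{noisy} if somebody departs from the rule. Call a time \emph{critical} if $D \leq B$ and the rule calls for an inefficient round. At a critical time $|C_j| \leq nB$ for all $j$.

Let $Q = \lceil \max(D-B,0)/v \rceil$ and $A = 1 + \lceil nM/v \rceil$. A noisy round raises $Q$ by at most $A-1$. Any other round does not raise it, and lowers it by at least $1$ if the round is inefficient and the time is not critical. So in any stretch of rounds which begins with the value $Q$,
\begin{equation}\label{count}
\#\text{inefficient} \ \leq \ Q + A\cdot\#\text{noisy} + \#\text{critical}.
\end{equation}

We now define the plans. Put $B' = nB + M$ and
$$\eta = \frac{\mu}{n(B'+3)}, \qquad \kappa = \frac{2(2nB + M + 2)}{\eta}, \qquad \epsilon = \frac{\eta}{4nAM}.$$
Let $\varphi$ vanish on $[0,\eta]$, zigzag between $\pm\gamma\eta/2$ with slopes $\pm\kappa$ on $[\eta,M]$, and be constant after that. Player $j$ follows the team rule, except that when $u>\eta$ and $e_j \geq -\gamma u$ he does the opposite with probability $\epsilon$. This is a polygonal plan with margin $\gamma$.

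\begin{theo}\label{upper} Assume that $n = 2h$. If the players use these plans, then from every start, with probability one, only finitely many rounds are inefficient. \end{theo}

\begin{pf} In every round let each player toss an independent coin which shows heads with probability $\epsilon$, and which he ignores where his plan is pure. Divide $[0,M]$ into the intervals $J_0 = [0,\eta], J_1, J_2, \dots$ on which $\varphi$ is linear, listed in increasing order, with all but $J_0$ open on the left. A critical time has \emph{type} $i$ if $u \in J_i$. Below, ``late'' means later than a constant which depends only on the game and the plans.

\emph{Step 1: At a late critical time $T$ of type $i \geq 1$, the probability is at least $\epsilon^n/2$ that the next critical time, if there is one, has lower type.}

We have $u>\eta$ and $e_j \geq -\frac34\gamma u - nB/T \geq -\gamma u$ for all $j$. So with probability at least $\epsilon^n$ the first team cooperates and the second defects. This round is efficient and leaves $Q = 0$. Averages of independent, identically distributed variables form a reverse martingale. By Doob's maximal inequality, the probability is at least $\frac12$ that, for every $t$, heads appear in at most $2n\epsilon t$ of the following $t$ rounds.

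Assume that both events occur, and let $T+t$ be the next critical time. By (\ref{count}), $W^{T+t} - W^T \leq 2n\epsilon AMt = \eta t/2$. Therefore
$$(T+t)(u^{T+t} - u^T) = W^{T+t} - W^T - tu^T \leq -\eta t/2.$$
In particular $u$ has decreased. If it were still in $J_i$, we would have
$$C_1^{T+t} - C_1^T = Z_1^{T+t} - Z_1^T - t\varphi(u^T) \pm \kappa(T+t)(u^{T+t} - u^T).$$
The absolute value of this is at least $(\kappa\eta/2 - M - 1)t > 2nB$. That is impossible, since both times are critical.

\emph{Step 2: At a late critical time of type $0$, the probability that only finitely many critical times follow is bounded below by a positive constant.}

As long as $u \leq \eta$ there is no noise, $C = Z$ and $Q = 0$. So the inefficient rounds occur exactly at the critical times, and after each of them $|Z_j| \leq B'$ for all $j$.

Suppose first that $u \leq \eta$ forever. An efficient round moves each $Z_j$ by $\frac12$ in the direction prescribed by its sign. After $\lceil 2B' \rceil$ efficient rounds in succession, every $Z_j$ is in a cycle of period two. If two more efficient rounds follow, then all later rounds are efficient. So if there were infinitely many inefficient rounds, they would be at most $2B'+4$ apart. This would give $\liminf u \geq \mu/(2B'+4) > \eta$. Hence there are only finitely many critical times in this case.

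Otherwise, consider the first time at which $V = W - \eta T$ is positive, that is, $u>\eta$. It follows an inefficient round, so $|Z_j| \leq B'$ and $0<V \leq M$. We prescribe three runs of outcomes.

First, all players cooperate for $l \geq 1$ rounds, where $l$ is chosen so that $Z - lw_n\theta + z \in U$ for some $z \in \HH \cap \Z^n$. By density and the compactness of the torus, $l$ can be bounded independently of $Z$. This run raises $V$ by at least $l(\mu - \eta)$.

Second, we add $z$ by efficient rounds. Let player $i$ defect twice and player $j$ cooperate twice, while each of the others cooperates once, $h-1$ at a time. These two rounds raise $Z_i$ by $1$, lower $Z_j$ by $1$ and leave the other coordinates fixed. So we need $\sum_j |z_j| \leq n(B' + l + 1) \leq n(B'+2)l$ rounds. Each lowers $V$ by $\eta$, and by the choice of $\eta$ it remains positive.

Third, with $Z$ now in $U$, the teams take turns cooperating, beginning with the first team, until $V \leq 0$.

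The number of prescribed rounds is bounded by a constant. Before each of them $u>\eta$ and $Z$ is bounded, so that $e_j = \theta_ju + Z_j/T \geq -\gamma u$ at late times. Each prescribed outcome thus has probability at least $\epsilon^n$. At the end $u \leq \eta$, the rule itself continues the alternation, and no further time is critical.

\emph{Step 3.} Let $\mathcal F$ be the event that there are only finitely many critical times. By Steps 1 and 2 and induction on the type, the conditional probability of $\mathcal F$ at every late critical time is bounded below by a positive constant. By L\'evy's zero-one law, the conditional probability of $\mathcal F$ given the play up to time $T$ tends to zero almost surely off $\mathcal F$. Hence $\mathcal F$ has probability one.

Now (\ref{count}) and the strong law of large numbers give $\limsup u \leq n\epsilon AM = \eta/4$ almost surely. So only finitely many rounds are noisy, and a second application of (\ref{count}) completes the proof. \end{pf}

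\section{Good Plans}

We can now put the cases together.

\begin{theo}\label{main} For a game satisfying (\ref{ass1}) and (\ref{ass2}), the following are equivalent.
\begin{itemize}
\item[(a)] $h = n$ or $h = n/2$.
\item[(b)] There is a good profile of polygonal Smale plans.
\item[(c)] There is a stable profile of semialgebraic Smale plans, each of which has a protection line.
\end{itemize}
When these hold, the margin in (b) can be any sufficiently small positive number, and we can arrange that from every start $s^T - X^* = O(1/T)$ with probability one. \end{theo}

\begin{pf} (a) $\Rightarrow$ (b): If $h = n/2$, use Theorem \ref{upper} and Proposition \ref{prot}(a). If $h = n$, use the simple plan of \cite{APZ}, which cooperates exactly when $e_j \geq -\gamma u$, with $0<\gamma \leq \mu/(nM)$. By (\ref{step}), $E_j + \gamma W$ does not increase when player $j$ cooperates. So it is bounded above. Summing over $j$, we see that $W$ is bounded, and Proposition \ref{prot}(a) applies again.

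(b) $\Rightarrow$ (c) is clear.

(c) $\Rightarrow$ (a): Suppose that (a) fails. The efficient payoff vectors affinely span the hyperplane $y = m$, which does not contain $(r_0,\dots,r_0)$. So $\OO$ has nonempty interior, and for small $u_0>0$ the positions with $u \geq u_0$ have positive measure. Theorem \ref{lower}, applied with the largest of the $n$ margins, shows that the profile is not stable. \end{pf}

In \cite{Sm} each player sees the entire vector of average payoffs. For two players this is the same as seeing $(e_j,u)$. For more players the extra information removes the obstruction. One need only give the duty to those who are furthest ahead, a familiar device in fair scheduling; compare \cite{Ti}.

\begin{ex} Let $h$ be arbitrary and let $\gamma>0$. Suppose that player $j$ cooperates exactly when $e_j \geq -\gamma u$ and $x_j$ is among the $h$ largest average payoffs, with ties broken by index. Then Proposition \ref{prot} applies to him. If all the players do this, then $s^T - X^* = O(1/T)$ from every start. \end{ex}

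\begin{pf} The proof of Proposition \ref{prot} used only that the player defects when $e_j<-\gamma u$. If all play in this way, then $E_i \geq E_j$ whenever $i$ cooperates and $j$ defects, and the round lowers $E_i - E_j$ by at most $M$. So $\max E - \min E$ never exceeds the larger of $M$ and its initial value, and $E$ is bounded. Once $\gamma W$ exceeds this bound, every round is efficient. Hence $W$ is bounded. \end{pf}

{\bfseries Remark:} We have not settled whether two numbers suffice for unequal shifts when the plans are not semialgebraic, or when the protection line is replaced by the bare conclusion of Proposition \ref{prot}(b). Nor do we know whether the randomization in Theorem \ref{upper} can always be avoided.

\end{document}
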